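# Sharp Worst-Case Bounds for Convex Reductions and Branch-and-Bound in a Class of Generalized Semi-infinite Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized semi-infinite problems are studied in which the decision enters the lower level objectives convexly, and the lower level constraints through right-hand sides $B_iu$. We assume that $u$ is bounded and that strong duality holds with bounded multipliers. For given matrices $B_i$, we determine the worst-case number of convex sets needed to approximate the epigraph of the problem. For all tolerances, this number is the reciprocal of a Brascamp–Lieb constant, up to a factor exponential only in the number of components of $u$ and of the multipliers. For a common tolerance $\varepsilon\to0$ its order is $\varepsilon^{-\rho}$, where $\rho$ is the minimum of $\operatorname{codim}U+\frac12\sum_i\dim B_iU$ over all subspaces $U$. The same exponent is the optimal worst-case rate of those branch-and-bound methods which branch on $u$ and the multipliers and underestimate the bilinear term of each function separately. An explicit branching rule attains this rate, and no choice of convex partition sets or convex minorants improves it.

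**Key words:** Branch-and-bound algorithm, Brascamp–Lieb inequality, Mixed-integer convex formulation, Semi-infinite optimization, Speed of convergence

## 1. Introduction

Theory and methods of *generalized semi-infinite programming* (GSIP) are surveyed in Stein (2012) and Djelassi et al. (2021). For convex quadratic lower level problems, Levitin and Tichatschke (1998) passed to the duals, bounded the multipliers, and treated the resulting bilinear terms by rectangular branch-and-bound (cf. McCormick, 1976; Al-Khayyal and Falk, 1983). Thus finitely many convex problems yield an approximate global minimum. They left open how many are needed, and pointed to the lack of results on the speed of convergence. The same structure occurs in robust optimization with decision-dependent uncertainty and in minimax problems with coupled constraints, where hardness results are known (Nohadani and Sharma, 2018; Tsaknakis et al., 2021; Poss et al., 2026).

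Several quantitative results are related to this question. Vavasis (1992) approximates a quadratic program with $t$ negative eigenvalues by $O(\varepsilon^{-t/2})$ convex ones. Du and Kearfott (1994) and Kannan and Barton (2017) estimate the number of boxes near a minimizer. Bärmann et al. (2023) bound the number of pieces needed for a single product. The formulations of Beach et al. (2022) use about $\frac12\log_2(1/\varepsilon)$ binary variables for each variable occurring in a product. We know of no matching upper and lower bounds for several constraints whose index sets depend on overlapping groups of variables.

We consider the problem

$$f_0(x)\to\min,\qquad x\in\mathcal X,\quad f_i(x)\le0\ \ (i\in I),\tag{1.1}$$

where $I=\{1,\dots,k\}$, $k\ge0$, and, for $i\in I':=\{0\}\cup I$,

$$f_i(x):=c_i(x)+m_i(x),\qquad m_i(x):=\sup\{h_i(x,z):z\in D_i(u)\},\tag{1.2}$$

$$D_i(u):=\{z\in Z_i:\ p_{is}(z)\le(B_iu)_s\ (s\in S_{i1}),\ \ p_{is}(z)=(B_iu)_s\ (s\in S_{i2})\}.\tag{1.3}$$

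Here

- $u\in\mathbb R^d$, $d\ge1$, consists of those components of $x$ on which the index sets may depend;
- $B_i$ is an $r_i\times d$ matrix, with $r_i=|S_{i1}|+|S_{i2}|\ge1$;
- $n:=d+\sum_{i\in I'}r_i$, while the dimensions of $x$ and $z$ are unrestricted.

Lower level constraints independent of $u$ can be included in the nonempty set $Z_i$. A convex nonlinear right-hand side of an inequality can be replaced by a new component of $u$ majorizing it. Hence the model contains that of Levitin and Tichatschke, in which $h_i$ is quadratic and the $p_{is}$ are affine.

The answer is expressed by two quantities. For positive tolerances $\boldsymbol\varepsilon=(\varepsilon_i)_{i\in I'}$ put

$$\Phi(\boldsymbol\varepsilon):=\min_{0\prec T_i\preceq \mathrm{Id}}\ \frac{\det\Big(\mathrm{Id}+\sum_{i\in I'}\dfrac{r_i}{d\,\varepsilon_i^2}B_i^TT_iB_i\Big)^{1/2}}{\prod_{i\in I'}(\det T_i)^{1/4}},\tag{1.4}$$

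where the $T_i$ are symmetric $r_i\times r_i$ matrices, and put

$$\rho:=\min\Big\{\operatorname{codim}U+\tfrac12\sum_{i\in I'}\dim B_iU:\ U\text{ a subspace of }\mathbb R^d\Big\}.\tag{1.5}$$

We work under Assumptions A–C below: convexity, strong duality, solvability, and a scaling which places $u$ and the multipliers in unit balls. The following statements are proved for every family $(B_i)$. Worst cases are taken over the remaining data.

1. The epigraph of (1.1) can be approximated with tolerances $\boldsymbol\varepsilon$ by $7^n\Phi(\boldsymbol\varepsilon)$ convex sets. In the worst case $160^{-n}\Phi(\boldsymbol\varepsilon)$ sets are necessary.
2. The worst-case number of integer variables needed in a mixed-integer convex formulation is $\log_2\Phi(\boldsymbol\varepsilon)\pm O(n)$. For fixed matrices and a common tolerance $\varepsilon\to0$, this is $\rho\log_2(1/\varepsilon)+O(1)$.
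3. An explicit branch-and-bound method solves $O(\varepsilon^{-\rho})$ convex problems. This order is optimal in the worst case among all methods which branch on $u$ and the multipliers and underestimate the bilinear term of each function separately.

A grid in $u$ corresponds to $U=\{0\}$ in (1.5). The approach of Vavasis, applied to each function, corresponds to $U=\mathbb R^d$. Both can be far from optimal. For instance, let $k\ge1$ and let each of the $k+1$ index sets depend on one common and one private variable, so that $B_iu=(u_*,u_i)$. These two approaches give the exponents $k+2$ and $k+1$, whereas $U=\{u_*=0\}$ gives $(k+3)/2$.

The upper bounds combine a subdivision in $u$ with branching on differences between multipliers and right-hand sides. Writing a product as a difference of squares is classical, and these differences are the coordinates of Minty (1962). The main task is to prove that this combination cannot be improved. We start from the midpoint argument of Lubin et al. (2022), show that the fibre volumes of an almost monotone set obey an $L^2$ estimate, and apply a theorem of Lieb (1990). For branch-and-bound we use a compactness argument over orthonormal bases, in the spirit of Bennett et al. (2008). Subspace expressions such as (1.5) are known as growth exponents of regularized Brascamp–Lieb inequalities (Maldague, 2022).

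The lower bounds concern the three kinds of reduction just named. They are not lower bounds for arbitrary algorithms.

Section 2 contains the assumptions and defines the three kinds of reduction. The upper bounds are proved in Section 3. Section 4 gives the lower bounds for convex and mixed-integer reductions, and Section 5 the lower bound for branch-and-bound.

## 2. Notation and assumptions

Norms are Euclidean. The unit ball of $\mathbb R^r$ is $\mathbb B^r$, and its volume $\omega_r$ satisfies

$$2^r\le\omega_r\,r^{r/2}\le(2\pi e)^{r/2}.\tag{2.1}$$

Let $\beta:=\max\{1,\max_i\|B_i\|\}$ and

$$\mathbf Y:=\prod_{i\in I'}\mathbb R^{r_i},\qquad \Omega:=\mathbb B^d\times\prod_{i\in I'}\mathbb B^{r_i},\qquad \mathcal Y_i:=\{y_i\in\mathbb B^{r_i}:y_{is}\ge0\ (s\in S_{i1})\}.$$

With $p_i=(p_{is})_s$, define

$$\pi_i(x,y_i):=\sup_{z\in Z_i}\{h_i(x,z)-\langle y_i,p_i(z)\rangle\},\qquad g_i(u,y):=\langle y_i,B_iu\rangle .$$

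Weak duality reads

$$m_i(x)\le\pi_i(x,y_i)+g_i(u,y)\qquad(y_i\in\mathcal Y_i).\tag{2.2}$$

**ASSUMPTION A.** The set $\mathcal X$ and the functions $c_i$ and $h_i(\cdot,z)$ are convex, and $\|u\|\le1$ on $\mathcal X$.

**ASSUMPTION B.** For each $x\in\mathcal X$ and $i\in I'$, equality holds in (2.2) for some $y_i\in\mathcal Y_i$.

**ASSUMPTION C.** Problem (1.1) has an optimal solution, with value $\mu^*$, and $f_0$ is bounded below on $\mathcal X$.

Convexity of the lower level enters only through Assumption B. The unit bounds are a normalization: if $\|u\|\le R$ and the multipliers are bounded by $N_i$, rescaling replaces $B_i$ by $RN_iB_i$. Multiplier bounds for quadratic lower levels are the subject of Section 3 of Levitin and Tichatschke (1998). Here they are taken as given.

Each $\pi_i$ is jointly convex, being a supremum of convex functions. Problem (1.1) is equivalent to the *reduced problem*

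$$\begin{aligned}&c_0(x)+\pi_0(x,y_0)+g_0(u,y)\to\min,\\ &c_i(x)+\pi_i(x,y_i)+g_i(u,y)\le0\ \ (i\in I),\qquad x\in\mathcal X,\quad y_i\in\mathcal Y_i\ \ (i\in I').\end{aligned}\tag{2.3}$$

Only the terms $g_i$ are nonconvex.

A *cell* is a convex set $M\subset\mathbb R^d\times\mathbf Y$ together with convex functions $\psi_i\le g_i$ on $M$ $(i\in I')$. Its *estimating problem* arises from (2.3) by replacing each $g_i$ by $\psi_i$ and adding the constraint $(u,y)\in M$. This is a convex problem.

Put

$$\mathcal E(\boldsymbol\varepsilon):=\{(x,\tau)\in\mathcal X\times\mathbb R:\ f_0(x)\le\tau+\varepsilon_0,\ \ f_i(x)\le\varepsilon_i\ (i\in I)\}.$$

Thus $\mathcal E(0)$ is the epigraph of (1.1). We use three notions of reduction.

- A *convex reduction* of size $N$ consists of convex sets $C_1,\dots,C_N$ with $\mathcal E(0)\subset\bigcup_jC_j\subset\mathcal E(\boldsymbol\varepsilon)$. Minimizing $\tau$ over each of them yields an approximate global minimum.
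- A *mixed-integer reduction* with $b$ integer variables is a convex set $C$ of points $(x,\tau,\zeta)$, $\zeta\in\mathbb R^b$, such that
$$\mathcal E(0)\subset\{(x,\tau):(x,\tau,\zeta)\in C\text{ for some }\zeta\in\mathbb Z^b\}\subset\mathcal E(\boldsymbol\varepsilon).$$
- An *$\varepsilon$-certificate* consists of finitely many cells and a point $\bar x\in\mathcal X$ with $f_i(\bar x)\le\varepsilon$ $(i\in I)$. The cells must cover the components $(u,y)$ of all optimal solutions of (2.3), and every estimating problem must have value at least $f_0(\bar x)-\varepsilon$.

The first two notions allow any number of continuous auxiliary variables, since projection preserves convexity.

A certificate proves that $f_0(\bar x)\le\mu^*+\varepsilon$. The leaves of a terminated branch-and-bound tree whose nodes are cells, together with the incumbent, form a certificate. This holds for every branching rule, for exact convex envelopes of the $g_i$, and in the presence of any domain reduction which retains all optimal solutions.

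## 3. Reduction to convex problems and a branching rule

We use two known facts.

- If $K\subset L$ are origin-symmetric convex bodies in $\mathbb R^r$, then at most $3^r\operatorname{vol}L/\operatorname{vol}K$ translates of $K$ cover $L$. This follows by taking a maximal packing of translates of $K/2$ centred in $L$.
- Every $d$-dimensional central section of $[-1,1]^n$ has volume at least $2^d$ (Vaaler, 1979).

**PROPOSITION 3.1.** *The set $\Omega$ can be covered by at most $7^n\Phi(\boldsymbol\varepsilon)$ cells on each of which $0\le g_i-\psi_i\le\varepsilon_i$ for all $i\in I'$.*

*Proof.* Put $\hat B_i=B_i/\varepsilon_i$. Let the $T_i$ attain the minimum in (1.4), and denote the numerator there by $J$. Consider

$$K:=\{u\in\mathbb B^d:\ \|T_i^{1/2}\hat B_iu\|\le1\ (i\in I')\}$$

and the linear map

$$Au:=\big(\sqrt d\,u,\ (\sqrt{r_i}\,T_i^{1/2}\hat B_iu)_{i\in I'}\big)\in\mathbb R^n.$$

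Then $K\supset A^{-1}([-1,1]^n)$ and $\det(A^TA)^{1/2}=d^{d/2}J$. Hence $\operatorname{vol}K\ge2^dd^{-d/2}/J$. By (2.1), the ball $\mathbb B^d$ is covered by at most $(\frac32\sqrt{2\pi e})^dJ\le7^dJ$ translates of $K$.

Fix one translate $\bar u+K$. For $(u,y)\in\Omega$ with $u\in\bar u+K$ set

$$v_i=T_i^{1/2}\hat B_i(u-\bar u),\qquad \sigma_i=\tfrac12T_i^{-1/4}(y_i+v_i),\qquad\delta_i=\tfrac12T_i^{-1/4}(y_i-v_i).$$

These are affine functions of $(u,y)$, and

$$g_i/\varepsilon_i=\langle y_i,\hat B_i\bar u\rangle+\|\sigma_i\|^2-\|\delta_i\|^2.$$

The vector $\delta_i$ lies in the ellipsoid $T_i^{-1/4}\mathbb B^{r_i}$, which contains $\mathbb B^{r_i}$. At most $3^{r_i}(\det T_i)^{-1/4}$ unit balls cover this ellipsoid.

Choose one of these balls, with centre $\bar\delta_i$, for each $i$. Let $M$ consist of all $(u,y)\in\Omega$ with $u\in\bar u+K$ and $\|\delta_i-\bar\delta_i\|\le1$ $(i\in I')$, and put

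$$\psi_i:=\varepsilon_i\big(\langle y_i,\hat B_i\bar u\rangle+\|\sigma_i\|^2-2\langle\bar\delta_i,\delta_i\rangle+\|\bar\delta_i\|^2-1\big).$$

The set $M$ and the functions $\psi_i$ are convex, and on $M$

$$g_i-\psi_i=\varepsilon_i(1-\|\delta_i-\bar\delta_i\|^2)\in[0,\varepsilon_i].$$

Multiplying the numbers of choices proves the assertion. □

**THEOREM 3.1.** *Under Assumptions A and B, Problem (1.1) has a convex reduction of size at most $7^n\Phi(\boldsymbol\varepsilon)$. It has a mixed-integer reduction with at most $\log_2\Phi(\boldsymbol\varepsilon)+3n+1$ binary variables.*

*Proof.* For the $j$th cell of Proposition 3.1, let $C_j$ consist of all $(x,\tau)$ such that some $(x,y)$ is feasible in the estimating problem with objective value at most $\tau$. This set is convex. By (2.2) it lies in $\mathcal E(\boldsymbol\varepsilon)$, and by Assumption B the sets $C_j$ cover $\mathcal E(0)$.

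If there are $N$ sets, choose distinct $\zeta_j\in\{0,1\}^b$ with $b=\lceil\log_2N\rceil$. Since the $\zeta_j$ are extreme points of the cube, the convex hull of $\bigcup_j(C_j\times\{\zeta_j\})$ is a mixed-integer reduction. □

We now describe a branching rule which does not depend on the tolerance. Let $U$ attain the minimum in (1.5), and let $P$ be the orthogonal projector onto $U$. Choose orthonormal bases $\{e_l\}$ of $U^\perp$ and $\{e_{i\nu}\}$ of $B_iU$. With the linear forms

$$\alpha_l=\langle e_l,u\rangle,\qquad\sigma_{i\nu}=\tfrac12\langle e_{i\nu},y_i+B_iPu\rangle,\qquad\delta_{i\nu}=\tfrac12\langle e_{i\nu},y_i-B_iPu\rangle$$

we have

$$g_i=\sum_l\alpha_l\langle y_i,B_ie_l\rangle+\sum_\nu(\sigma_{i\nu}^2-\delta_{i\nu}^2).$$

The method branches on the $\alpha_l$ and $\delta_{i\nu}$ only. On $\Omega$ they lie in the initial box $|\alpha_l|\le1$, $|\delta_{i\nu}|\le\beta$.

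Consider a box $|\alpha_l-\bar\alpha_l|\le w_l$, $|\delta_{i\nu}-\bar\delta_{i\nu}|\le w_{i\nu}$. Its preimage in $\Omega$ becomes a cell with

$$\psi_i:=\sum_l\big(\bar\alpha_l\langle y_i,B_ie_l\rangle-\beta w_l\big)+\sum_\nu\big(\sigma_{i\nu}^2-2\bar\delta_{i\nu}\delta_{i\nu}+\bar\delta_{i\nu}^2-w_{i\nu}^2\big).\tag{3.1}$$

Indeed, on this set

$$0\le g_i-\psi_i\le\Delta:=\sum_l2\beta w_l+\sum_{j\in I'}\sum_\nu w_{j\nu}^2.\tag{3.2}$$

Start with the initial box and repeat the following steps.

1. Select a current box whose estimating problem has the least value.
2. If $\Delta\le\varepsilon/2$ for this box, return the component $\bar x$ of an $\varepsilon/2$-optimal point of its estimating problem.
3. Otherwise bisect the edge which contributes the largest term to $\Delta$.

**THEOREM 3.2.** *Let Assumptions A–C hold and let $0<\varepsilon\le1$. The method produces an $\varepsilon$-certificate after solving at most*

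$$2\,(8n\beta^2/\varepsilon)^{\rho}$$

*convex problems.*

*Proof.* The sum $\Delta$ has at most $n$ terms, so an edge is bisected only if its term exceeds $\varepsilon/(2n)$. Hence every box generated satisfies

$$w_l\ge\frac{\varepsilon}{8n\beta},\qquad w_{i\nu}\ge\Big(\frac{\varepsilon}{8n}\Big)^{1/2}.$$

There are $\operatorname{codim}U$ edges of the first kind and $\sum_i\dim B_iU$ of the second. Comparing volumes shows that the tree has at most $(8n\beta^2/\varepsilon)^\rho$ leaves. It has fewer than twice as many nodes.

The least estimating value $\underline\mu$ is at most $\mu^*$, and it is finite by Assumption C, (2.2) and (3.2). At termination, (2.2) and (3.2) give $f_i(\bar x)\le\varepsilon/2$ $(i\in I)$ and $f_0(\bar x)\le\underline\mu+\varepsilon$. The leaves cover $\Omega$, so they form a certificate. □

Formula (3.1) also gives a small explicit mixed-integer reduction. Take a uniform dyadic grid of boxes with $\Delta\le\varepsilon$ and encode their centres by $\rho\log_2(1/\varepsilon)+O(1)$ binary digits. The only nonconvex terms in (3.1) are then products of a digit with a bounded affine expression, and these can be linearized exactly. For fixed matrices, $O(\log(1/\varepsilon))$ additional variables and linear constraints suffice.

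## 4. The least number of convex problems

Consider the following data, with $x=(u,\eta,t)\in\mathbb R^d\times\mathbf Y\times\mathbb R^{k+1}$:

$$c_i(x)=t_i,\qquad h_i(x,z)=\langle\eta_i,z\rangle,\qquad D_i(u)=\{z\in\mathbb R^{r_i}:z=B_iu\},\tag{4.1}$$

$$\mathcal X=\{x:\ (u,\eta)\in\Omega,\ \ |t_i|\le(k+1)\beta\ (i\in I')\}.\tag{4.2}$$

Here $\pi_i(x,y_i)$ equals $0$ for $y_i=\eta_i$ and $+\infty$ otherwise, and

$$f_i(x)=t_i+g_i(u,\eta).$$

Assumptions A–C hold, and the problem belongs to the class of Levitin and Tichatschke.

The one-point index sets are only a convenience. With a larger multiplier bound, the same functions $f_i$ arise from $D_i(u)=\{z\le B_iu\}$, $h_i=\langle\eta_i+\mathbf 1,z\rangle$ and $c_i=t_i-\langle\mathbf 1,B_iu\rangle$.

The first step is an estimate for almost monotone sets. It uses the Blaschke–Santaló inequality: a convex body $K\subset\mathbb R^r$ with centroid $0$ and its polar $K^\circ$ satisfy $\operatorname{vol}K\cdot\operatorname{vol}K^\circ\le\omega_r^2$ (see Schneider, 2014).

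**PROPOSITION 4.1.** *Let $G\subset\mathbb R^r\times\mathbb B^r$ be compact, and suppose that*

$$\langle y-y',v-v'\rangle\ge-8\qquad\forall\,(v,y),(v',y')\in G.\tag{4.3}$$

*Put $K_v:=\operatorname{conv}\{y:(v,y)\in G\}$ and $\phi(v):=\operatorname{vol}K_v/\omega_r$. Then*

$$\int_{\mathbb R^r}\phi(v)^2\,dv\le32^r\omega_r.$$

*Proof.* Inequality (4.3) is affine in $y$ and $y'$, so it remains true for $y\in K_v$ and $y'\in K_{v'}$.

If $\phi(v)>0$, let $z_v$ be the centroid of $K_v$, and put $K_v':=\frac12(z_v+K_v)\subset K_v$. For $y\in\mathbb B^r$ let

$$A_y:=\{v:\ \phi(v)>0,\ y\in K'_v\}.$$

The set $\{(v,y):y\in K_v\}$ is compact by Carathéodory's theorem. Hence $\phi$, the map $v\mapsto z_v$ and the set $\{(v,y):v\in A_y\}$ are measurable.

Take $v,v'\in A_y$ and write $y=\frac12(z_v+a)$ with $a\in K_v$. For every $a'\in K_v$,

$$y+\tfrac12(a'-z_v)=\tfrac12(a+a')\in K_v,$$

while $y\in K_{v'}$. Thus (4.3) gives $\langle a'-z_v,v'-v\rangle\le16$. This means that

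$$A_y-v\subset16\,(K_v-z_v)^\circ.$$

By the Blaschke–Santaló inequality, $\phi(v)\operatorname{vol}A_y\le16^r\omega_r$ for every $v\in A_y$. Consequently $\int_{A_y}\phi\le16^r\omega_r$. Integrating over $y\in\mathbb B^r$ and using Fubini's theorem, we obtain

$$2^{-r}\omega_r\int\phi^2\,dv=\int_{\{\phi>0\}}\phi(v)\operatorname{vol}K_v'\,dv=\int_{\mathbb B^r}\int_{A_y}\phi\,dv\,dy\le16^r\omega_r^2.\qquad\square$$

The second step uses the following case of Theorem 6.2 in Lieb (1990). Let $q$ be a positive definite quadratic form on $\mathbb R^n$, and let $\Pi_i:\mathbb R^n\to\mathbb R^{r_i}$ be linear surjections. Then the supremum of

$$\int e^{-q(\xi)}\prod_iF_i(\Pi_i\xi)\,d\xi\ \Big/\ \prod_i\|F_i\|_{L^2}$$

over nonzero, nonnegative $F_i\in L^2$ equals its supremum over centred Gaussian functions.

**PROPOSITION 4.2.** *Let $L_i:=\sqrt{r_i/d}\;B_i/\varepsilon_i$. For all nonnegative $F_i\in L^2(\mathbb R^{r_i})$,*

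$$\int_{\mathbb R^d\times\mathbf Y} e^{-\pi\left(\|a\|^2+\sum_i\|w_i-L_ia\|^2\right)}\prod_iF_i(w_i)\,da\,dw\le\frac{2^{n/4}}{\Phi(\boldsymbol\varepsilon)}\prod_i\|F_i\|_{L^2}.$$

*Proof.* By Lieb's theorem it suffices to take $F_i(w)=e^{-\pi\langle A_iw,w\rangle}$ with $A_i\succ0$. Then $\|F_i\|_{L^2}=\det(2A_i)^{-1/4}$.

Put $T_i=A_i(\mathrm{Id}+A_i)^{-1}$, so that $0\prec T_i\prec\mathrm{Id}$. Integration over $w_i$ gives the factor

$$\det(\mathrm{Id}+A_i)^{-1/2}\,e^{-\pi\langle T_iL_ia,L_ia\rangle}.$$

After integration over $a$, the left-hand side divided by $\prod_i\|F_i\|_{L^2}$ equals

$$\det\Big(\mathrm{Id}+\sum_iL_i^TT_iL_i\Big)^{-1/2}\prod_i\frac{\det(2A_i)^{1/4}}{\det(\mathrm{Id}+A_i)^{1/2}}.$$

The $i$th factor of the product is at most $2^{r_i/4}(\det T_i)^{1/4}$. Now apply (1.4). □

**THEOREM 4.1.** *Let the matrices $B_i$ and the positive tolerances $\varepsilon_i$ be arbitrary. For the problem with data (4.1), (4.2):*

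*(i) every convex reduction has size at least $160^{-n}\Phi(\boldsymbol\varepsilon)$;*

*(ii) every mixed-integer reduction has at least $\log_2\Phi(\boldsymbol\varepsilon)-8n$ integer variables.*

*Proof.* For $\xi=(u,\eta)\in\Omega$, let $x(\xi)$ be the point with $t_i=-g_i(\xi)$. Then $(x(\xi),0)\in\mathcal E(0)$.

We divide $\Omega$ into classes. In case (i), classify $\xi$ by a set $C_j$ containing $(x(\xi),0)$. In case (ii), choose $\zeta\in\mathbb Z^b$ with $(x(\xi),0,\zeta)\in C$ and classify $\xi$ by $\zeta$ modulo $2$. This gives at most $N$ or $2^b$ classes, respectively.

If $\xi,\xi'$ are in one class, the midpoint of $(x(\xi),0)$ and $(x(\xi'),0)$ belongs to $\mathcal E(\boldsymbol\varepsilon)$. Since $g_i$ is a quadratic form, the value of $f_i$ there is $-\frac14g_i(\xi-\xi')$. With $\hat B_i=B_i/\varepsilon_i$ it follows that

$$\langle\eta_i-\eta_i',\hat B_i(u-u')\rangle\ge-4\qquad(i\in I').\tag{4.4}$$

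Let $\Gamma$ be the closure of a class. It also satisfies (4.4). It suffices to show that

$$\theta:=\operatorname{vol}\Gamma/\operatorname{vol}\Omega\le160^n/\Phi(\boldsymbol\varepsilon).$$

The sets

$$G_i:=\{(v,\eta_i):\ (u,\eta)\in\Gamma,\ \|v-\hat B_iu\|\le1\}$$

are compact. They satisfy (4.3), by (4.4) and $\|\eta_i-\eta'_i\|\le2$. Let $\phi_i$ be the functions assigned to them in Proposition 4.1.

Whenever $\|v_i-\hat B_iu\|\le1$ for all $i$, the fibre of $\Gamma$ over $u$ lies in the product of the fibres of the $G_i$ over the $v_i$. Averaging over these $v_i$ and integrating over $u$ gives

$$\theta\le\frac1{\omega_d\prod_i\omega_{r_i}}\int_{\|u\|\le1,\ \|v_i-\hat B_iu\|\le1}\ \prod_i\phi_i(v_i)\,du\,dv.$$

Substitute $a=\sqrt d\,u$ and $w_i=\sqrt{r_i}\,v_i$, and put $F_i(w_i)=\phi_i(v_i)$. By (2.1), the factor before the integral becomes at most $2^{-n}$. On the new domain of integration,

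$$\|a\|^2+\sum_i\|w_i-L_ia\|^2\le n.$$

Proposition 4.1 and (2.1) give $\|F_i\|_{L^2}^2\le(32\sqrt{2\pi e})^{r_i}$. Therefore Proposition 4.2 yields

$$\theta\le\Big(\tfrac12\,e^{\pi}\,2^{1/4}\,(32\sqrt{2\pi e})^{1/2}\Big)^n\frac1{\Phi(\boldsymbol\varepsilon)}\le\frac{160^n}{\Phi(\boldsymbol\varepsilon)}.\qquad\square$$

The constants in Theorems 3.1 and 4.1 do not depend on the matrices or the tolerances. These theorems therefore also cover nearly dependent matrices and widely different tolerances.

## 5. The speed of convergence of branch-and-bound

A branch-and-bound method need not approximate the whole epigraph, so Theorem 4.1 does not apply to it. We construct a problem on which this freedom does not improve the exponent.

For $\eta\in\mathbf Y$ define

$$\Lambda\eta:=\sum_{i\in I'}B_i^T\eta_i,\qquad q_i(\eta):=g_i(-\Lambda\eta,\eta)=-\langle B_i^T\eta_i,\Lambda\eta\rangle.$$

Then

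$$\sum_{i\in I'}q_i(\eta)=-\|\Lambda\eta\|^2.\tag{5.1}$$

The symmetric bilinear form associated with $q_i$ is

$$q_i(\eta,\eta')=-\tfrac12\langle B_i^T\eta_i,\Lambda\eta'\rangle-\tfrac12\langle B_i^T\eta'_i,\Lambda\eta\rangle.\tag{5.2}$$

Call two subspaces $F,H\subset\mathbf Y$ a *null pair* if $q_i(\eta,\eta')=0$ for all $\eta\in F$, $\eta'\in H$ and $i\in I'$.

**PROPOSITION 5.1.** *The minimum of $\operatorname{codim}F+\operatorname{codim}H$ over all null pairs equals $2\rho$.*

*Proof.* For a subspace $W\subset\mathbb R^d$ and $U=W^\perp$ put

$$\mathbf Y_W:=\{\eta:B_i^T\eta_i\in W\ (i\in I')\}=\{\eta:\eta_i\perp B_iU\ (i\in I')\}.$$

This subspace has codimension $\sum_i\dim B_iU$, and $\Lambda\mathbf Y_W\subset W$. By (5.2), the subspaces $F=\mathbf Y_W\cap\ker\Lambda$ and $H=\Lambda^{-1}(U)$ form a null pair. Their codimensions add up to at most $2\dim W+\sum_i\dim B_iU$. Hence the minimum is at most $2\rho$.

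Conversely, let $F,H$ be a null pair. By symmetry of the forms, $F\cap H$ and $F+H$ form a null pair with the same sum of codimensions. So we may suppose that $F\subset H$. Then (5.1) gives $\Lambda F=\{0\}$.

Let $W$ be the span of all vectors $B_i^T\eta_i$ with $\eta\in F$ and $i\in I'$, and let $U=W^\perp$. Each of these generators is the image under $\Lambda$ of an element of $\mathbf Y_W$, namely the one with $i$th component $\eta_i$ and all other components zero. Thus $\Lambda\mathbf Y_W=W$. Since $F\subset\mathbf Y_W\cap\ker\Lambda$,

$$\operatorname{codim}F\ge\sum_i\dim B_iU+\dim W.$$

By (5.2) and $\Lambda F=\{0\}$, we have $\Lambda H\perp W$. As $W$ lies in the range of $\Lambda$, it follows that $\operatorname{codim}H\ge\dim W$. Adding these inequalities gives

$$\operatorname{codim}F+\operatorname{codim}H\ge2\operatorname{codim}U+\sum_i\dim B_iU\ge2\rho.\qquad\square$$

**PROPOSITION 5.2.** *There is a constant $c_*$, depending only on the $B_i$, with the following property. If $K$ is an origin-symmetric convex subset of the unit ball of $\mathbf Y$, and $|q_i|\le\varepsilon$ on $K$ for all $i\in I'$, then $\operatorname{vol}K\le c_*\varepsilon^\rho$.*

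*Proof.* The case $\rho=0$ is trivial. Let $\rho>0$ and $r=\dim\mathbf Y$. For an orthonormal basis $e_1,\dots,e_r$ of $\mathbf Y$ consider the matrix with entries

$$a_{jl}:=\max_{i\in I'}|q_i(e_j,e_l)|.$$

Suppose that certain rows and columns cover all its nonzero entries. The basis vectors belonging to the remaining rows, and those belonging to the remaining columns, span a null pair. By Proposition 5.1, such a cover has at least $2\rho$ members. König's theorem now provides $2\rho$ nonzero entries in distinct rows and distinct columns.

The largest product of $2\rho$ entries in distinct rows and columns is therefore a positive function of the basis. It is continuous, and the orthogonal group is compact. So it has a lower bound $\gamma>0$ independent of the basis.

We may suppose that $K$ is closed and has interior points. By John's theorem there is a centred ellipsoid $E$ with $E\subset K\subset\sqrt r\,E$. Let $s_je_j$ be its semi-axes, with $e_j$ orthonormal and $0<s_j\le1$. The identity

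$$q_i(\eta,\eta')=q_i\big(\tfrac12(\eta+\eta')\big)-q_i\big(\tfrac12(\eta-\eta')\big)$$

shows that $a_{jl}s_js_l\le2\varepsilon$.

Multiply these inequalities over $2\rho$ entries in distinct rows and columns whose product is at least $\gamma$. Each $s_j$ occurs at most twice, and $s_j\le1$. Hence

$$\gamma\prod_js_j^2\le(2\varepsilon)^{2\rho}.$$

Since $\operatorname{vol}K\le r^{r/2}\omega_r\prod_js_j$, the assertion follows. □

Fix $\kappa\in(0,\frac12]$ with $\kappa\|\Lambda\|\le1$. Keep the data (4.1), and replace (4.2) by the compact convex set

$$\mathcal X=\Big\{(u,\eta,t):\ \|\eta\|\le\kappa,\ \ u=-\Lambda\eta,\ \ \sum_{i\in I'}t_i\ge\|u\|^2,\ \ |t_i|\le(k+1)\beta\ (i\in I')\Big\}.\tag{5.3}$$

Assumptions A–C hold, and the problem does not depend on $\varepsilon$.

**THEOREM 5.1.** *For every family $(B_i)$ there is a constant $c>0$ such that, for all $\varepsilon>0$, every $\varepsilon$-certificate for the problem with data (4.1), (5.3) has at least $c\,\varepsilon^{-\rho}$ cells.*

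*Proof.* By (5.1), $\sum_{i\in I'}f_i\ge0$ on $\mathcal X$. For each $\eta$ with $\|\eta\|\le\kappa$, the choice

$$u=-\Lambda\eta,\qquad t_i=-q_i(\eta),\qquad y=\eta$$

is feasible in (2.3) and makes all $f_i$ zero. Thus $\mu^*=0$, and all these points are optimal.

Consider a certificate. Its point $\bar x$ satisfies $f_0(\bar x)\ge-k\varepsilon$, so all its estimating values are at least $-(k+1)\varepsilon$. For each of its cells $M$ put

$$\Gamma:=\{\eta:\ \|\eta\|\le\kappa,\ (-\Lambda\eta,\eta)\in M\}.$$

These convex sets cover the ball of radius $\kappa$ in $\mathbf Y$.

Take $\eta,\eta'\in\Gamma$, and put $\bar\eta=\frac12(\eta+\eta')$ and $\bar u=-\Lambda\bar\eta$. Since $\psi_i$ is a convex minorant of $g_i$ on $M$,

$$\begin{aligned}\psi_i(\bar u,\bar\eta)\le\tilde q_i&:=\min\big\{q_i(\bar\eta),\ \tfrac12q_i(\eta)+\tfrac12q_i(\eta')\big\}\\&=q_i(\bar\eta)+\tfrac14\min\{0,q_i(\eta-\eta')\}.\end{aligned}\tag{5.4}$$

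Set $t_i=-\tilde q_i$ $(i\in I)$ and $t_0=\|\bar u\|^2+\sum_{i\in I}\tilde q_i$. As $|\tilde q_i|\le\beta$, the point $(\bar u,\bar\eta,t)$ belongs to $\mathcal X$. Together with $y=\bar\eta$, it is feasible in the estimating problem of $M$. Its objective value is at most $t_0+\tilde q_0$. By (5.1) and (5.4),

$$-(k+1)\varepsilon\le t_0+\tilde q_0=\tfrac14\sum_{i\in I'}\min\{0,q_i(\eta-\eta')\}.$$

Thus the negative parts of the numbers $q_i(\eta-\eta')$ add up to at most $4(k+1)\varepsilon$. The sum of these numbers is nonpositive by (5.1), so the same bound holds for their positive parts. Hence

$$|q_i|\le4(k+1)\varepsilon\quad\text{on }\Gamma-\Gamma\qquad(i\in I').$$

The set $\Gamma-\Gamma$ is origin-symmetric, convex and contained in the unit ball. Proposition 5.2 gives

$$\operatorname{vol}\Gamma\le\operatorname{vol}(\Gamma-\Gamma)\le c_*\big(4(k+1)\varepsilon\big)^\rho.$$

Since the sets $\Gamma$ cover a fixed ball, the theorem follows. □

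**COROLLARY 5.1.** *Fix the matrices $B_i$ and let all tolerances equal $\varepsilon\in(0,1]$. Then $\Phi=\Theta(\varepsilon^{-\rho})$. In the worst case over the problems satisfying Assumptions A–C, the smallest convex reduction and the smallest certificate have size $\Theta(\varepsilon^{-\rho})$, and the least number of integer variables is $\rho\log_2(1/\varepsilon)+O(1)$.*

*Proof.* Apply the cells of Proposition 3.1 to the problem (4.1), (5.3). Every feasible point of an estimating problem has $f_i\le\varepsilon$ $(i\in I)$, hence $f_0\ge-k\varepsilon$. So all estimating values are at least $-(k+1)\varepsilon$. With an optimal $\bar x$, these cells form a $(k+1)\varepsilon$-certificate. Theorem 5.1 now bounds $\Phi$ from below by a positive multiple of $\varepsilon^{-\rho}$.

For the reverse estimate, let $U$ be optimal in (1.5), and let $P_i$ be the orthogonal projector onto $B_iU$. In (1.4) take $T_i=\varepsilon^2P_i+\mathrm{Id}-P_i$. The denominator equals $\varepsilon^{\frac12\sum_i\dim B_iU}$. In an orthonormal basis adapted to $U$ and $U^\perp$, the matrix in the numerator has diagonal entries $O(1)$ on $U$ and $O(\varepsilon^{-2})$ on $U^\perp$. By Hadamard's inequality the numerator is $O(\varepsilon^{-\operatorname{codim}U})$.

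The remaining statements follow from Theorems 3.1, 3.2, 4.1 and 5.1. □

The scheme of Levitin and Tichatschke underestimates every single product $y_{is}(B_iu)_s$ separately. Let $\rho_*$ be the number (1.5) for the family consisting of all the rows of the $B_i$:

$$\rho_*=\min_U\Big\{\operatorname{codim}U+\tfrac12\,\#\{(i,s):\text{ row }s\text{ of }B_i\text{ does not vanish on }U\}\Big\}.$$

**COROLLARY 5.2.** *Consider the problem (4.1), (5.3), and certificates in which each $\psi_i$ is a sum of convex minorants of the single products. There is a constant $c>0$ such that every $\varepsilon$-certificate of this kind has at least $c\,\varepsilon^{-\rho_*}$ cells.*

*Proof.* The family of rows has the same operator $\Lambda$. Its quadratic forms are $q_{is}(\eta)=-\eta_{is}(B_i\Lambda\eta)_s$.

In the proof of Theorem 5.1, apply (5.4) to each product and let $\tilde q_i$ be the sum of the resulting bounds over $s$. By the Cauchy–Schwarz inequality, $\sum_s|q_{is}|\le\beta/2$ on the ball of radius $\kappa$. Hence $|\tilde q_i|\le\beta$ still holds. The same argument then gives $|q_{is}|\le4(k+1)\varepsilon$ on $\Gamma-\Gamma$ for all $i,s$. Now use Proposition 5.2 for the family of rows. □

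For example, let $k=0$ and let the rows of $B_0$ consist of two bases of $\mathbb R^d$. Then $\rho=d/2$. Each basis contains at least $\dim U$ rows which do not vanish on $U$, so $\rho_*=d$. On the problem (4.1), (5.3), the rectangular scheme needs at least of order $\varepsilon^{-d}$ convex problems under every branching rule. The method of Section 3 needs $O(\varepsilon^{-d/2})$.

It remains to find the subspace used by that method.

**PROPOSITION 5.3.** *For rational matrices $B_i$, the number $\rho$ and an optimal subspace in (1.5) can be computed in deterministic polynomial time.*

*Proof.* Let $A_i$ be the matrices of the forms (5.2). The algorithm of Ivanyos et al. (2018) finds, in deterministic polynomial time, a subspace $F$ maximizing $\dim F-\dim\sum_iA_iF$. This maximum is the noncommutative corank of the span of the $A_i$, and it is the same over $\mathbb Q$ and $\mathbb R$.

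Then $F$ and $H=(\sum_iA_iF)^\perp$ form a null pair with the least sum of codimensions. The second part of the proof of Proposition 5.1 constructs an optimal $U$ from this pair by linear algebra. □

Thus $2\rho$ is a noncommutative rank. The general relation between such ranks and Brascamp–Lieb inequalities is due to Garg et al. (2018).

Theorem 5.1 is a worst-case statement, and its test problem has a continuum of solutions. Individual problems may need far fewer nodes. The theorem does not cover methods which convexify combinations of several constraints, or which also branch on variables outside the bilinear terms. Theorem 4.1 has neither restriction, but it requires an approximation of the whole epigraph.
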